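\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\smallskip{\it #1:} }{\hfill$\Box$\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Natural Type Selection Comes Within a Factor of Four of Optimal Random Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natural type selection adapts a random codebook by favoring the types of individually reliable codewords. Tridenski and Zamir showed that this reproduces the Arimoto algorithm when the channel is memoryless, the block length tends to infinity, and reliability is measured by a Gallager bound with a fixed parameter $\rho$. We analyze selection by the true error probability, for any channel with finite input and output sets and any number of messages. Under maximum-likelihood decoding, an ensemble that is stable under selection has at most $4$ times the error probability of the best ensemble of i.i.d.\ codewords built from the same types. The constant $4$ is best possible. If narrowly correct decisions are also penalized, with a suitable random margin, the factor drops to $1$, and selection becomes an Arimoto-like iteration that minimizes the exact ensemble error probability. An on-line rule approaches both factors on arbitrary channel sequences, up to an additive number of errors that does not grow with time. It assumes common randomness, error detection, one feedback bit per block, and disclosure of the type of each rejected word. On memoryless channels it attains the optimal random-coding exponent with no knowledge of the channel or of $\rho$.
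\end{abstract}

\section{Introduction}
The performance of a random code depends on the distribution from which its codewords are drawn. When the channel is unknown or changing, one would like this distribution to improve by itself, in response to the successes and failures of the transmitted words.

In lossy compression such a mechanism is {\em natural type selection} (NTS), found by Zamir and Rose \cite{ZR}. Tridenski and Zamir \cite{TZ} proposed a channel-coding version, in which the codebook distribution moves toward codewords with a small individual error probability. They identified one such move with an iteration of Arimoto's algorithm for the random-coding exponent \cite{Arimoto76}. They also listed the obstacles to an adaptive system: the channel must be known, $\rho$ must be tuned, individual error exponents must be estimated, and the rate is fixed. Their later scheme \cite{TZ20} is channel-independent and uses one feedback bit per block. It is analyzed for memoryless channels in the limit of long blocks, and it seeks an input that supports a preset rate, rather than the most reliable input. Lomnitz and Feder \cite{LF1,LF2} adapt the input to much more general channels, with guarantees on the asymptotic rate. None of these results compares the error probability at a fixed block length with that of the best ensemble.

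The principle behind NTS itself needs justification. A codeword can make itself reliable by capturing outputs from its neighbors, so what is good for one word may be bad for the code. The bound used in \cite{TZ} happens to hide this conflict. In this paper we determine its cost, which in game theory is called the price of anarchy. For arbitrary finite channels under maximum-likelihood (ML) decoding, the cost is a factor of at most $4$ in error probability, and no smaller constant works. A small change in the feedback bit removes the loss. We then give an on-line rule that realizes these guarantees, given common randomness, error detection and disclosure of rejected types. Finally, we show that it matters that {\em types} are selected. For selection among the words of a fixed codebook, the guarantee weakens to the square root of the best ensemble error probability.

Several of our tools are borrowed. The key step is to represent random coding as a congestion game, to which the methods of selfish routing \cite{RT,Rough} apply. The constant $4$ is known for routing with priorities and linear delays \cite{FOV}, and our inequality and example are analogues of the ones for that model. Barman and Fawzi \cite{BF} treated the success probability of a code as a submodular function and approximated it within $1-1/e$. A guarantee of that kind does not control small error probabilities. The convexity in Lemma~\ref{lem:level} is an instance of the known concavity of coverage under independent sampling \cite{DRY}. Our on-line rule is a Moran process with urn breeding, like the one studied in \cite{LW}.

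Section~\ref{sec:back} sets up the problem and states the results, Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:disc} discusses the assumptions. The lower bounds are constructed in the Appendix.

\section{Background and Statement of Results}\label{sec:back}

\subsection{\bf Ensembles and Error Exponents}
Let $P(\y\,|\,\x)$ be a channel from a finite set ${\cal A}$ of input words to a finite set of outputs. No further structure is assumed. There are $M\ge2$ equiprobable messages. Unless stated otherwise, decoding is ML, with ties broken uniformly at random. Logarithms are natural.

Fix distributions $U_1,\dots,U_K$ on ${\cal A}$, which we call {\em types}. An {\em ensemble} is a probability vector $q=(q_1,\dots,q_K)$. Its $M$ codewords are drawn independently from $U_q\triangleq\sum_iq_iU_i$. Let $\eps(q)$ be its exact average error probability, and let
\begin{equation}
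\eps^*\triangleq\min_q\eps(q).
\end{equation}
Two given codewords coincide with probability at least $1/|{\cal A}|$, so $\eps^*\ge1/(2|{\cal A}|)$. There are two main examples.
\begin{itemize}
\item {\em Single words.} The $U_i$ are all the point masses on ${\cal A}$. Then $U_q$ ranges over all codeword distributions.
\item {\em Compositions.} Here ${\cal A}={\cal X}^n$, and the $U_i$ are uniform on the $K\le(n+1)^{|{\cal X}|}$ ordinary type classes. Then $U_q$ ranges over all permutation-invariant distributions.
\end{itemize}

For a discrete memoryless channel (DMC) $P(y\,|\,x)$, Gallager's function is
\[
E_0(\rho,Q)=-\log\sum_y\Big[\sum_xQ(x)P^{\frac1{1+\rho}}(y\,|\,x)\Big]^{1+\rho}.
\]
Put $E_r(R,Q,P)=\max_{0\le\rho\le1}\{E_0(\rho,Q)-\rho R\}$. If $M\le e^{nR}$, the ensemble with i.i.d.\ letters of law $Q$ has error probability at most
\begin{equation}\label{eq:gal}
\exp\{-nE_r(R,Q,P)\}.
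\end{equation}
The exponent $E_r(R)=\max_QE_r(R,Q,P)$ is positive below the capacity $C$. Above the critical rate, no code has a better one \cite[Ch.~5]{Gallager}.

\subsection{\bf Arimoto's Iteration}
For a DMC and a fixed $0<\rho\le1$, let
\[
\beta(x)=\sum_yP^{\frac1{1+\rho}}(y\,|\,x)\Big[\sum_{x'}Q(x')P^{\frac1{1+\rho}}(y\,|\,x')\Big]^\rho .
\]
Arimoto's algorithm maximizes $E_0(\rho,\cdot)$ by repeating
\begin{equation}\label{eq:arimoto}
Q'(x)\propto Q(x)\,\beta(x)^{-1/\rho}.
\end{equation}
The error probability of a given word $\x$ is at most $M^\rho\prod_k\beta(x_k)$. It is shown in \cite{TZ} that the word of an infinite random list which minimizes this bound, with $M$ equal to its index, has a composition tending to $Q'$ as $n\to\infty$.

Note that $(1+\rho)\beta(x)$ is the derivative of $e^{-E_0(\rho,Q)}$ with respect to $Q(x)$. For this particular bound, therefore, individual and collective interests agree. For true error probabilities they need not.

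\subsection{\bf Errors and Doubts of a Given Type}
Draw the transmitted word from $U_i$ and its $M-1$ competitors from $U_q$. Let $e_i(q)$ be the resulting error probability, so that
\[
\eps(q)=\ip q{e(q)}\triangleq\sum_iq_ie_i(q).
\]
We call $q$ {\em stable} if no type does better than the average:
\begin{equation}\label{eq:stable}
e_i(q)\ge\eps(q)\qquad\text{for all }i.
\end{equation}
Equality then holds whenever $q_i>0$. Stable ensembles are the symmetric equilibria of the game in which each message chooses a type to minimize its own error probability. At least one always exists \cite{Nash}.

We also need a softer notion of failure. Let $\Lambda$ be the likelihood of the transmitted word, and let $V$ be the largest likelihood among its competitors. A {\em doubt} occurs if
\begin{equation}\label{eq:doubt}
\log(\Lambda/V)\le\Delta,
\end{equation}
where $\Delta$ is an independent exponential variable with mean $1$. Every error is a doubt. A margin test with a fixed $\Delta$ is used in \cite{TZ20}. Let $d_i(q)$ be the probability of a doubt in the experiment that defines $e_i(q)$.

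For an output $\y$ and a level $s\in(0,1]$, put
\[
G_i(\y,s)\triangleq U_i\{\x:P(\y\,|\,\x)\ge s\},\qquad G_q\triangleq\sum_iq_iG_i .
\]
We abbreviate $\sum_\y\int_0^1(\cdot)\,ds$ by $\int(\cdot)$. For $u\ge0$, let
\[
\varphi(u)\triangleq1-(1-\min\{u,1\})^{M-1},\qquad\psi(u)\triangleq\int_0^u\varphi(z)\,dz .
\]
The following lemma is proved in the Appendix.

\begin{lemma}[Level sets]\label{lem:level}
We have $\int G_i=1$ and
\begin{equation}\label{eq:level}
\eps(q)=\int\psi(G_q),\qquad e_i(q)\le d_i(q)=\int G_i\,\varphi(G_q).
\end{equation}
\end{lemma}

Thus $\eps$ is convex and $d(q)$ is its gradient. In particular, the ensembles that are stable with respect to doubts are exactly the minimizers of $\eps$. The exponential margin acts as a marginal-cost toll. Convexity also shows, by averaging over permutations, that on a DMC compositions and single words give the same $\eps^*$.

\subsection{\bf An On-Line Selection Rule}\label{sec:rule}
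The terminals share a pool of $N$ tokens, each labeled by a type. If $N_i$ tokens have label $i$, the current ensemble is $q_i=N_i/N$. Every block proceeds as follows.
\begin{enumerate}
\item Each message independently draws a token, with replacement, and then a codeword of that token's type.
\item A message is sent, and the receiver answers ACK or NACK. After an ACK the pool is unchanged.
\item After a NACK the token of the transmitted word is removed, leaving counts $N_i'$. A new token is added, with label $i$ chosen with probability $(N_i'+1)/(N+K-1)$.
\end{enumerate}
The update uses no channel parameter and estimates no probability.

{\em Assumptions.} The terminals have common randomness and noiseless feedback. Decoding errors are detected. After a NACK the receiver learns the label of the transmitted word, as it would from a successful retransmission. We do not charge for these facilities.

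The channel $P_t$ of block $t$ may depend arbitrarily on earlier blocks, but it is fixed before the codebook and message of block $t$ are drawn. Write $\eps_t$ for its ensemble error function and $F_T$ for the number of decoding errors in $T$ blocks. Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

\subsection{\bf Statement of Main Results}

\begin{theorem}[Factor of four]\label{thm:four}
For every channel, every $M\ge2$, every list of types and every ensemble $q$,
\begin{equation}\label{eq:half}
\min_ie_i(q)\le2\sqrt{\eps^*\,\eps(q)} .
\end{equation}
Consequently, every stable ensemble satisfies
\begin{equation}\label{eq:four}
\eps(q)\le4\,\eps^* .
\end{equation}
For every $M\ge2$ and $\eta>0$ there is a channel, with single words as types, whose stable ensemble is unique and has $\eps(q)\ge(4-\eta)\eps^*$.
\end{theorem}

On a logarithmic scale, and up to the factor $2$, (\ref{eq:half}) says that the favorite type is at least halfway from the current ensemble to the best one. On a DMC with $M\le e^{nR}$ and either of our two lists of types, every stable ensemble has error probability at most $4e^{-nE_r(R)}$.

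Selection by doubts has an exact counterpart of (\ref{eq:arimoto}). Mark one message, and let all the others use $U_q$. Keep the type of the marked message until one of its transmissions is doubted, and then redraw that type from $q$. Type $i$ survives for $1/d_i(q)$ transmissions on average. Its long-run share of them is therefore
\begin{equation}\label{eq:iter}
q_i'=\frac{q_i/d_i(q)}{\sum_jq_j/d_j(q)} .
\end{equation}

\begin{theorem}[Surviving type]\label{thm:iter}
For every channel, $M\ge2$ and list of types, start from $q_i=1/K$, and let $\eps_k$ be the error probability after $k$ iterations of (\ref{eq:iter}). Then $\eps_k$ is nonincreasing, and for $k\ge1$
\begin{equation}\label{eq:rate}
1-\frac{\eps^*}{\eps_k}\le\frac{2\log K+14\log(\eps_0/\eps^*)}{k}.
\end{equation}
\end{theorem}

If $K\le|{\cal A}|$, the numerator is at most $16\log(2|{\cal A}|)$. For words of length $n$ over a fixed alphabet, $O(n/\delta)$ iterations thus give {\em relative} accuracy $\delta$, whatever the memory of the channel.

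\begin{theorem}[On-line selection]\label{thm:online}
Consider the rule and assumptions of Section~\ref{sec:rule}, with ML decoding for $P_t$ in block $t$. Let $c=1+(K-1)/N$. Statements (a) and (b) hold for every initial pool, every $T$ and every ensemble $p$.

(a) If NACK is sent on errors, then
\begin{equation}\label{eq:ona}
\E F_T\le4c^2\,\E\sum_{t=1}^T\eps_t(p)+2cNH_N .
\end{equation}

(b) If NACK is sent on doubts, then
\begin{equation}\label{eq:onb}
\E F_T\le c^2\,\E\sum_{t=1}^T\eps_t(p)+cNH_N .
\end{equation}

(c) There is an absolute constant $\gamma>0$ with the following property. For all $K\ge2$ and $0<\delta\le\gamma$ there are $M$, $T$ and a list of $K$ types such that every rule which chooses $q$ from the past transmitted labels and feedback bits, of either kind, has on some fixed channel
\[
\E F_T\ge(1+\delta)\,T\eps^*+\gamma K/\delta .
\]
\end{theorem}

For $\delta\le1$ and $N=\lceil3K/\delta\rceil$, the bound (\ref{eq:onb}) has factor at most $1+\delta$ and additive term $O\big((K/\delta)\log(K/\delta)\big)$. By (c), this tradeoff is optimal for general lists of types, up to the logarithm.

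On a DMC the decoder can be made channel-independent too. Let $\pi(\x,\y)$ be the $U_q$-probability of the set of words that have the same joint composition with $\y$ as $\x$ has. The {\em universal decoder} picks a codeword with the smallest $\pi(\x,\y)$, as in \cite{Merhav}.

\begin{corollary}[Unknown channel]\label{cor:univ}
Under the assumptions of Section~\ref{sec:rule}, use compositions as types, $N=K$, the universal decoder, and NACK on errors. Let $M\le e^{nR}$. For every fixed sequence of DMCs $P_t$ from ${\cal X}$ to ${\cal Y}$, one per block, every initial pool and every $Q$,
\[
\E F_T\le16(n+1)^{2|{\cal X}||{\cal Y}|}\sum_{t=1}^Te^{-nE_r(R,Q,P_t)}+4KH_K .
\]
\end{corollary}

On a fixed unknown DMC this gives the exponent $E_r(R)$, at the price of polynomially many additional errors over the whole life of the system.

The same feedback can set the rate. Let $M=2^\ell$, starting from $\ell=1$, and put $B=\lceil16KH_K\rceil+4$. Group the blocks into rounds. A round {\em fails} and ends at its $B$-th NACK. It {\em succeeds} and ends if $nB$ blocks pass with fewer NACKs. Replace $\ell$ by $\ell+1$ after a success, and by $\max\{\ell-1,1\}$ after a failure.

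\begin{corollary}[Unknown capacity]\label{cor:cap}
Run the system of Corollary~\ref{cor:univ} with this rate rule on a fixed DMC. For every $R<C$ and all sufficiently large $n$, the lower limit of the number of correctly decoded nats per channel use is almost surely at least $R$.
\end{corollary}

Finally, call a fixed code {\em stable} if no message can lower its own error probability by changing its codeword. We make no claim that such a code always exists.

\begin{theorem}[Fixed codebooks]\label{thm:fixed}
Take single words as types. In a stable code, every message has error probability at most
\begin{equation}\label{eq:fixed}
\min\Big\{\sqrt{3\eps^*},\;\inf_{M'\ge1}\Big[\eps_{\rm opt}(M')+\frac{M-1}{M'}\Big]\Big\},
\end{equation}
where $\eps_{\rm opt}(M')$ is the average error probability of the best code with $M'$ words. For every $M\ge2$ there are channels with arbitrarily small $\eps^*$ and a stable code whose error probability is at least $\sqrt{\eps^*/2}$.
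\end{theorem}

\section{Proof of Main Results}\label{sec:proof}
The first lemma bounds what happens to a word drawn from one ensemble when its competitors come from another.

\begin{lemma}[Invasion]\label{lem:inv}
For all ensembles $p,q$ and all $b\ge1$,
\begin{gather}
\eps(q)\le\ip q{d(q)}\le2\eps(q),\label{eq:A}\\
b\,\ip p{d(q)}\le b^2\eps(p)+\ip q{d(q)}-\eps(q),\label{eq:B}\\
\ip p{d(q)}\le b\,\eps(p)+\eps(q)/b .\label{eq:C}
\end{gather}
\end{lemma}

\begin{pf}
The function $\varphi$ is nondecreasing and concave on $[0,\infty)$, and $\varphi(0)=0$. Hence $\varphi(u)/u$ is nonincreasing. Integration gives
\[
\psi(u)\le u\varphi(u)\le2\psi(u),\qquad\psi(bv)\le b^2\psi(v).
\]
The first pair of inequalities, with $u=G_q$, yields (\ref{eq:A}). Since $\psi$ is convex,
\[
b^2\psi(v)\ge\psi(bv)\ge\psi(u)+\varphi(u)(bv-u).
\]
Setting $u=G_q$, $v=G_p$ and integrating gives (\ref{eq:B}). Inserting (\ref{eq:A}) into (\ref{eq:B}) gives (\ref{eq:C}).
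\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:four}]
Let $p$ attain $\eps^*$. Then
\[
\min_ie_i(q)\le\ip p{e(q)}\le\ip p{d(q)} .
\]
Now (\ref{eq:half}) follows from (\ref{eq:C}) with $b=\sqrt{\eps(q)/\eps^*}$. For a stable $q$, the left side of (\ref{eq:half}) equals $\eps(q)$, which gives (\ref{eq:four}). The matching example is in the Appendix.
\end{pf}

We turn to the iteration (\ref{eq:iter}). If all $q_i$ are positive, then so are all $d_i(q)$ and all $q_i'$. Write $d=d(q)$, $\eps=\eps(q)$ and $\eps'=\eps(q')$. Let
\[
a=\ip qd,\qquad h=\Big(\sum_iq_i/d_i\Big)^{-1}
\]
be the arithmetic and harmonic means of $d$. Then $h\le a$ and $q_i'=q_ih/d_i$.

\begin{lemma}[One iteration]\label{lem:step}
We have $\eps'\le\eps$ and
\[
\log(a/h)\le7\log(\eps/\eps').
\]
\end{lemma}

\begin{pf}
Put $u=G_q$ and $v=G_{q'}$. Where $u=0$ all the $G_i$ vanish, so we may ignore those points. By the Cauchy--Schwarz inequality, $v^2/u\le\sum_i(q_i')^2G_i/q_i$. Therefore
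\begin{equation}\label{eq:cs}
\int\varphi(u)\frac{v^2}{u}\le\sum_i\frac{(q_i')^2d_i}{q_i}=h,\qquad\int\varphi(u)\,v=h .
\end{equation}
Because $\varphi(z)/z$ is nonincreasing, for either order of $u$ and $v$ we have
\[
\psi(v)-\psi(u)=\int_u^v\varphi(z)\,dz\le\frac{\varphi(u)}{2u}(v^2-u^2).
\]
Also $\varphi(v)\le\varphi(u)\max\{1,v/u\}$, so that
\[
\psi(v)\le v\varphi(v)\le\varphi(u)\,(v+v^2/u).
\]
Integrating these two inequalities and using (\ref{eq:cs}), we get
\begin{equation}\label{eq:two}
\eps'\le\eps-\tfrac12(a-h),\qquad\eps'\le2h .
\end{equation}
In particular $\lambda\triangleq\log(\eps/\eps')\ge0$.

The first inequality in (\ref{eq:two}) and $a\ge\eps$ give
\[
1-h/a\le2(1-\eps'/\eps)\le2\lambda .
\]
If $\lambda\le1/4$, it follows that $\log(a/h)\le-\log(1-2\lambda)\le4\lambda$. If $\lambda>1/4$, the second inequality in (\ref{eq:two}) and $a\le2\eps$ give $\log(a/h)\le\lambda+\log4\le7\lambda$.
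\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:iter}]
We use Arimoto's telescoping argument \cite{Arimoto72}. Let $p$ attain $\eps^*$. By (\ref{eq:B}) with $b=1$, we have $\ip pd\le a-(\eps-\eps^*)$. Jensen's inequality and Lemma~\ref{lem:step} now give
\begin{align*}
\sum_ip_i\log\frac{q_i'}{q_i}&\ge\log h-\log\ip pd\\
&\ge-\log\frac ah+\frac{\eps-\eps^*}{a}\\
&\ge-7\log\frac{\eps}{\eps'}+\frac12\Big(1-\frac{\eps^*}{\eps}\Big).
\end{align*}
Add this over the first $k$ iterations. The left sides sum to at most $\log K$. The terms $\log(\eps/\eps')$ sum to at most $\log(\eps_0/\eps^*)$. By monotonicity, each term $1-\eps^*/\eps$ is at least $1-\eps^*/\eps_k$. This proves (\ref{eq:rate}).
\end{pf}

For the finite pool, harmonic numbers take the place of the logarithm. Fix $p$ and define
\[
\Phi\triangleq\sum_ip_iH_{N_i},\qquad0\le\Phi\le H_N .
\]
Condition on the past and on the channel of the current block. Let $f_i$ be the probability of NACK when the transmitted word comes from $U_i$ and its competitors come from $U_q$. Let $\dot\Phi$ be the conditional expectation of the change in $\Phi$ during the block.

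\begin{lemma}[Harmonic potential]\label{lem:pot}
\[
\ip qf\le c\,\ip pf+cN\dot\Phi .
\]
\end{lemma}

\begin{pf}
If $N_i\ge1$, a token of type $i$ is removed with probability $(N_i/N)f_i$, and its removal lowers $\Phi$ by $p_i/N_i$. The expected decrease is thus at most $\ip pf/N$.

A token is added with probability $\ip qf$. Whichever token was removed, the addition raises $\Phi$ on average by
\[
\sum_i\frac{N_i'+1}{N+K-1}\cdot\frac{p_i}{N_i'+1}=\frac1{cN}.
\]
Hence $\dot\Phi\ge\ip qf/(cN)-\ip pf/N$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:online}]
In case (b) we have $f=d(q)$. Lemma~\ref{lem:pot} and (\ref{eq:B}) with $b=c$ give
\[
\ip qd\le c^2\eps_t(p)+\ip qd-\eps_t(q)+cN\dot\Phi .
\]
The conditional error probability $\eps_t(q)$ is therefore at most $c^2\eps_t(p)+cN\dot\Phi$. Take expectations and sum over $t$. The increments of $\Phi$ telescope to at most $H_N$, which proves (\ref{eq:onb}).

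For (a), consider more generally any decoder whose error probabilities satisfy $f_i\le\kappa\,d_i(q)$ for some $\kappa\ge1$. Its conditional error probability $\bar f=\ip qf$ is at least $\eps_t(q)$, because ML decoding is optimal. By Lemma~\ref{lem:pot} and (\ref{eq:C}) with $b=2\kappa c$,
\[
\bar f\le2\kappa^2c^2\eps_t(p)+\tfrac12\bar f+cN\dot\Phi .
\]
Summing as before, we obtain
\begin{equation}\label{eq:kappa}
\E F_T\le4\kappa^2c^2\,\E\sum_{t=1}^T\eps_t(p)+2cNH_N .
\end{equation}
For the ML decoder we may take $\kappa=1$, which gives (\ref{eq:ona}). Part (c) is proved in the Appendix.
\end{pf}

\begin{lemma}[Universal decoding]\label{lem:univ}
On every DMC the universal decoder satisfies $f_i\le\kappa\,d_i(q)$, with $\kappa=(n+1)^{|{\cal X}||{\cal Y}|}$.
\end{lemma}

\begin{pf}
Fix the transmitted word $\x$ and the output $\y$, and write $\pi=\pi(\x,\y)$. Joint compositions with $\y$ split ${\cal X}^n$ into at most $\kappa$ cells. The cells of probability at most $\pi$ have total probability at most $\kappa\pi$. Hence the conditional error probability is at most $\varphi(\kappa\pi)\le\kappa\varphi(\pi)$.

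The likelihood is constant on each cell, so $\pi\le G_q(\y,s)$ for all $0<s\le P(\y\,|\,\x)$. Thus
\[
P(\y\,|\,\x)\,\varphi(\pi)\le\int_0^{P(\y|\x)}\varphi\big(G_q(\y,s)\big)\,ds .
\]
Summing over $\y$ and averaging over $\x\sim U_i$ turns the right side into $d_i(q)$.
\end{pf}

Corollary~\ref{cor:univ} follows from Lemma~\ref{lem:univ}, (\ref{eq:kappa}) and (\ref{eq:gal}). Indeed, $c\le2$ when $N=K$, and $Q^n=U_p$ for some $p$.

\begin{pf}[Proof of Corollary~\ref{cor:cap}]
We may assume $R>0$. Fix $R'\in(R,C)$ and put $\ell^*=\lfloor nR'/\log2\rfloor$. The number $B$ is polynomial in $n$, and $E_r(R')>0$. So for large $n$, any pool and any $\ell\le\ell^*$, Corollary~\ref{cor:univ} bounds the expected number of errors in $nB$ blocks by $1+4KH_K\le B/4$. By Markov's inequality, a round with $\ell\le\ell^*$ fails with conditional probability at most $1/4$.

The deficit $(\ell^*-\ell)^+$ can therefore be coupled to stay below a walk on $\{0,1,\dots\}$ that moves from $j$ to $j+1$ with probability $1/4$, and to $(j-1)^+$ otherwise. The time average of this walk tends to $1/2$ almost surely. In particular, for large $n$ the long-run fraction of rounds with $\ell=1$ is at most $1/4$. Failures at $\ell>1$ never outnumber successes, so eventually at least a third of all rounds are successes.

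For large $r$, the first $r$ rounds thus contain $T\ge nBr/3$ blocks. At most $Br\le3T/n$ of these are in error, and the deficits of all $T$ blocks add up to at most $nBr\le3T$. The number of correctly decoded bits is at least $\ell^*T(1-3/n)-3T$. This is $R'-O(1/n)$ nats per channel use. Rounds have bounded length, so the same lower limit holds over all times.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:fixed}]
Fix a message $m$ of a stable code, and let
\[
\Omega=\big\{(\y,s):0<s\le\max_{m'\ne m}P(\y\,|\,\x_{m'})\big\}.
\]
The measure $\mu$ of $\Omega$ lies in $[1,M-1]$. A replacement for $\x_m$ drawn from $U_p$ is doubted with probability $z=\int_\Omega G_p\le1$, by the computation in the proof of Lemma~\ref{lem:level}. By stability, the error probability of $m$ is at most $z$, for every $p$.

First let $p$ attain $\eps^*$. Jensen's inequality and the monotonicity of $\psi(u)/u$ give
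\begin{align*}
\eps^*&\ge\mu\,\psi(z/\mu)\ge(M-1)\,\psi\Big(\frac z{M-1}\Big)\\
&\ge\int_0^z(1-e^{-v})\,dv\ge\frac{z^2}2-\frac{z^3}6\ge\frac{z^2}3 .
\end{align*}

Next let $U_p$ be the law of a uniformly chosen word of a best code of size $M'$. Then $G_p$ is a multiple of $1/M'$, and the set $\{G_p>0\}$ has measure $M'(1-\eps_{\rm opt}(M'))$. Hence
\[
z\le\int\Big(G_p-\frac1{M'}\Big)^++\frac{\mu}{M'}\le\eps_{\rm opt}(M')+\frac{M-1}{M'}.
\]
This proves (\ref{eq:fixed}). The example is in the Appendix.
\end{pf}

\section{Discussion}\label{sec:disc}
Theorem~\ref{thm:four} confirms the premise of \cite{TZ} without memorylessness, long blocks or Gallager's bound. Theorem~\ref{thm:fixed} shows what the premise depends on. A type that crowds out other types in a random code also crowds its own copies, and pays for this with its own errors. The words of a fixed code can avoid one another while still blocking better newcomers. Such a code loses little rate, by the second bound in (\ref{eq:fixed}), but its error probability can be of the order of $\sqrt{\eps^*}$.

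When the receiver knows $P_t$, error detection and disclosure of labels can both be dropped from Theorem~\ref{thm:online}(a,b). The receiver draws a message from its posterior distribution and tests for an error or a doubt as if that message had been sent. It attaches that message's label to each NACK. Jointly with the codebook, the labels and the output, the drawn message has the same law as the true one, so the proof is unchanged. We do not have such a replacement for the universal decoder.

The factor-four benchmark is the best ensemble of i.i.d.\ codewords. At low rates, expurgated codes can be better. Decoding is exhaustive, and Theorem~\ref{thm:iter} counts iterations, each of which may be costly to compute. At the level of exponents alone, Corollary~\ref{cor:univ} could also be reached by a bandit search over whole constant-composition codebooks. The new points are that selection of individual types within one codebook suffices, and that with ML decoding it competes with every mixture of types, with sharp constants.

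Our extremal examples are one-shot channels. We do not know the worst factor for a fixed DMC as $n\to\infty$. Nor do we know whether the additive term for DMCs can be made polynomial in $|{\cal X}|$ as well as in $n$.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:level}}
For ${\bf X}\sim U_i$ we have $\int G_i=\sum_\y\E P(\y\,|\,{\bf X})=1$. A fixed code is decoded correctly with probability $\frac1M\sum_\y\max_mP(\y\,|\,\x_m)$. In the ensemble, this maximum is at least $s$ with probability $1-(1-G_q(\y,s))^M$. Therefore
\[
\eps(q)=\int\Big[G_q-\frac{1-(1-G_q)^M}{M}\Big]=\int\psi(G_q).
\]
Given $\Lambda$ and $V$, the event (\ref{eq:doubt}) has probability $\min\{1,V/\Lambda\}$. Let $V_\y$ be the largest competing likelihood at a fixed output $\y$. It is independent of ${\bf X}$, and $\Pr\{V_\y\ge s\}=\varphi(G_q(\y,s))$. Hence
\[
d_i(q)=\sum_\y\E\min\{P(\y\,|\,{\bf X}),V_\y\}=\int G_i\,\varphi(G_q).
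\]
An error implies $V\ge\Lambda$, so $e_i(q)\le d_i(q)$.\hfill$\Box$

\subsection*{The Example for Theorem~\ref{thm:four}}
Fix an integer $r\ge2$, put $D=2r-1$, and choose $w$ with $1/(2r)<w<1/D$. Let $J$ be large. For $1\le j\le J$ and $l\in\mathbb Z_D$, define two kinds of input.
\begin{itemize}
\item The {\em loud} input $\x_j$ produces each output $(j,z)$, $z\in\mathbb Z_D$, with probability $1/D$.
\item The {\em quiet} input $\x_{j,l}$ produces each of the outputs $(j,l+1),\dots,(j,l+r)$ with probability $w$. Otherwise it produces a private output, which no other input can produce.
\end{itemize}

Let $\alpha_j$ be the weight of $\x_j$ in an ensemble. A loud word can lose only to copies of itself. Its error probability is therefore $g(\alpha_j)$, where
\[
g(\alpha)=1-\frac{1-(1-\alpha)^M}{M\alpha}=\frac{\psi(\alpha)}\alpha,\qquad g(0)=0 .
\]
The function $g$ is strictly increasing. The error probability of $\x_{j,l}$ is at least $rw\,\varphi(\alpha_j)$. Since $rw>1/2$ and $\varphi(\alpha)/g(\alpha)\to2$ as $\alpha\to0$, for large $J$ we have
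\begin{equation}\label{eq:dom}
rw\,\varphi(\alpha)>g(\alpha),\qquad0<\alpha\le1/J .
\end{equation}

Let $q$ be stable. As $\eps(q)>0$, condition (\ref{eq:stable}) forces every $\alpha_j$ to be positive. Then $g(\alpha_j)=\eps(q)$ for all $j$, so the $\alpha_j$ have a common value, which is at most $1/J$. By (\ref{eq:dom}), the quiet inputs are worse than average, and so they have zero weight. Thus $q$ is uniform on the loud inputs, and as $J\to\infty$
\[
\eps(q)=g(1/J)=(1+o(1))\,\frac{M-1}{2J}.
\]

Let $p$ be uniform on the $JD$ quiet inputs. On each of the $JD$ shared outputs, $G_p=r/(JD)$ for $s\le w$ and $G_p=0$ for $s>w$. On each of the $JD$ private outputs, $G_p\le1/(JD)$. Using $\psi(u)\le(M-1)u^2/2$ and $w<1/D$, we get
\[
\eps^*\le\eps(p)\le\frac{M-1}{2J}\Big(\frac{r^2}{D^2}+\frac1D\Big).
\]
The last factor tends to $1/4$ as $r\to\infty$. Choosing first $r$ and then $J$ large completes the proof.\hfill$\Box$

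\subsection*{Proof of Theorem~\ref{thm:online}(c)}
We use the standard bandit lower bound \cite[Thm.~5.1 and its proof]{ACFS}. There is an absolute constant $c_0>0$ such that, for $T\ge K\ge2$ and every policy on $K$ arms, some Bernoulli loss means $\theta_1,\dots,\theta_K$ force an expected loss of at least $T\min_i\theta_i+c_0\sqrt{KT}$.

Let the inputs be the pairs $(i,l)$ with $1\le i\le K$ and $1\le l\le M^2$. Let $U_i$ be uniform on the pairs with first entry $i$. With probability $\theta_i$ the channel erases $l$ and outputs only $i$. Otherwise it outputs $(i,l)$. Then $\eps^*\le\min_i\theta_i+1/M$.

An erased word of type $i$ is decoded correctly with probability at most $1/(Mq_i)$. An unerased word is doubted with probability at most $1/M$. Hence, for every $q$, the events of erasure, error and NACK coincide except with probability at most $(K+1)/M$.

An adaptation rule thus defines a bandit policy, whose arm is the transmitted label and whose loss is the erasure indicator. The two can be coupled to agree for $T$ blocks, except with probability $T(K+1)/M$. For some $\theta$, therefore,
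\[
\E F_T-(1+\delta)T\eps^*\ge c_0\sqrt{KT}-\delta T-o(1)
\]
as $M\to\infty$, uniformly over rules. For $\delta\le c_0/2$, take $T=\lceil c_0^2K/(4\delta^2)\rceil\ge K$. Then
\[
c_0\sqrt{KT}-\delta T\ge\frac{c_0^2K}{4\delta}-\delta\ge\frac{c_0^2K}{8\delta}.
\]
So $\gamma=\min\{c_0/2,\,c_0^2/16\}$ and a large $M$ suffice.\hfill$\Box$

\subsection*{The Example for Theorem~\ref{thm:fixed}}
Let $D$ be large and $w=1/(D+M+1)$. For $1\le j\le M$, the loud input $\x_j$ produces a common erasure symbol with probability $Mw$. It produces each output $(j,z)$, $1\le z\le D$, with probability $(1-Mw)/D>w$. For $1\le z,l\le D$, the quiet input $\x_{z,l}$ produces each of $(1,z),\dots,(M,z)$ with probability $w$, and a private output otherwise.

In the code $\{\x_1,\dots,\x_M\}$, every message has error probability $(M-1)w$. A message that switches to a quiet input again has error probability $(M-1)w$. One that switches to another loud input does worse. The code is therefore stable.

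For $p$ uniform on the quiet inputs, Lemma~\ref{lem:level} gives
\[
\eps^*\le\eps(p)\le\frac{M-1}2\Big(\frac{MDw}{D^2}+\frac{D^2}{D^4}\Big)\le\frac{M^2-1}{2D^2}.
\]
Thus $\eps^*\to0$ as $D\to\infty$, while
\[
\liminf_{D\to\infty}\frac{(M-1)^2w^2}{\eps^*}\ge\frac{2(M-1)}{M+1}\ge\frac23 .
\]
For large $D$ the error probability exceeds $\sqrt{\eps^*/2}$.\hfill$\Box$

\end{document}
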